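# The Cost of Reducing Three-Player Games to Two-Player Game Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Butte and Platzer reduce the three-player differential game logic dGL₃ to the two-player logic dGL by copying games once per coalition. With $d$ nested coalition modalities, this creates up to $7^d$ copies of an atomic formula. This paper shows that almost all of this copying is unavoidable for *schematic* translations, which treat atomic programs and formulas as black boxes and have no fresh variables. There are formulas of length $O(d)$, over $O(d)$ symbols, for which every equivalent schematic two-player formula contains one proposition at least $6^d$ times. The bound permits arbitrary loops, duals, tests and Boolean connectives. It is the exact worst case for formulas that omit the grand coalition, and it becomes $(2^n-2)^d$ for $n$ players. The restriction to schematic translations is necessary: with five fresh bits and a clock, all of dGL₃ has a translation of linear length.

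## 1 Introduction

Cyber-physical systems often consist of several agents with different goals. Their safety can then depend on which agents cooperate. The logic dGL₃ of Butte and Platzer [5] expresses this with modalities that quantify over coalitions in three-player hybrid games. Its relative completeness rests on a translation $\flat$ into the two-player logic dGL [13], which shows that the third player adds no expressive power.

The translation has a cost. It replaces a coalition modality by as many as seven two-player games. A test in these games may again ask what some coalition can achieve, so the copies multiply. It is not obvious that they are needed. Game logic can share subformulas, as in $\langle\alpha\cup\beta\rangle Q$, and a single loop could conceivably do the work of many coalitions at many nesting levels.

This paper proves that no such device helps in the worst case, as long as the translation is schematic. Count the copies that are needed of a single proposition occurrence under $d$ nested coalition modalities. For three players,

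$$6^d\ \le\ \text{worst-case cost of the best schematic translation}\ \le\ 7^d .$$

If the grand coalition $\{1,2,3\}$ is not used, the cost is exactly $6^d$, and $\flat$ attains it. The corresponding cost for $n$ players is $(2^n-2)^d$, so each additional player more than doubles the base. In contrast, a translation that may store the coalition in fresh variables needs only linear length.

Section 2 discusses earlier work, and Section 3 recalls the logics. Section 4 constructs the hard formulas. Section 5 establishes the properties of two-player loops behind the lower bound. Section 6 derives the main theorems. Deferred proofs are in the appendix.

## 2 Related Work

**Game Logics.** Game logic is due to Parikh [11], and dGL extends it to hybrid games [13]. The reduction in [5] comes without a lower bound. Berwanger, Grädel and Lenzi [3] separate game logic from the modal $\mu$-calculus in expressive power. The properties studied here are expressible in game logic, and the question is their length.

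**Succinctness.** Van Ditmarsch *et al.* [6] and Berkholz, Kuske and Schwarz [2] prove exponential lower bounds for modal formulas. The closest result is due to Pfau [12]: for modal logic and CTL without bi-implication, sharing subformulas saves exponentially much space. The present bound holds against full game logic with all Boolean connectives, although it uses a growing alphabet. It cannot be obtained by counting distinct subformulas, since the hard formulas have translations with only $O(d)$ of them.

**Structured Control Flow.** Auxiliary variables let structured programs simulate arbitrary control flow [4], which is impossible without them [10]. Abou El Wafa and Platzer [1] use sabotage as such a memory in game logic. The linear translation below applies this familiar idea to coalitions. Its treatment of evolution domains follows the backward-flow construction of [13].

**Proof Technique.** Tracing a pair of inputs through a formula goes back to Karchmer and Wigderson [9]. Here it is combined with positional strategies in evaluation games [7, 8]. The main new step is Lemma 9, which exchanges states between traces to drive them into disjoint loops.

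## 3 Preliminaries

In dGL, the formula $\langle\gamma\rangle P$ says that Angel can force $P$ against Demon in game $\gamma$. Games are built from assignments and differential equations using tests $?Q$, Angel's choice $\cup$, composition $;$, Angel's repetition $^*$ and the dual $^d$. For a set $X$ of states, $\langle\gamma^*\rangle X$ is the least $Z$ with $Z=X\cup\langle\gamma\rangle Z$, and $\langle\gamma^d\rangle X$ is the complement of $\langle\gamma\rangle X^\complement$. Demon's choice and repetition are written $\cap$ and $^\times$.

With players $1,\dots,n$, every test, choice, repetition and differential equation carries its controlling player $p$, as in $?_pQ$, $\alpha\cup_p\beta$ and $\alpha^{*p}$. A *coalition* is a nonempty set of players. It is *proper* if it omits some player. State formulas extend first-order logic by $\Diamond C{:}\pi$ and $\Box C{:}\pi$, where $C$ is a set of coalitions. Game formulas are

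$$\pi::=P^{\mathcal C}\mid\neg\pi\mid\pi\wedge\pi\mid\Xi(P_1,\dots,P_n)\mid\langle\![\alpha]\!\rangle\pi ,$$

where $P$ and the $P_p$ are state formulas.

The two-player game $\alpha^{-c}$ gives the operators controlled by members of $c$ to Angel and all others to Demon, and it translates embedded formulas by $\flat$. The translation commutes with connectives and quantifiers. Its remaining clauses are

$$(\Diamond C{:}\pi)^\flat=\bigvee_{c\in C}\pi[c],\qquad(\Box C{:}\pi)^\flat=\bigwedge_{c\in C}\pi[c],\qquad P^{\mathcal C}[c]=P^\flat,$$

$$\Xi(P_1,\dots,P_n)[c]=\bigwedge_{p\in c}P_p^\flat,\qquad(\langle\![\alpha]\!\rangle\pi)[c]=\langle\alpha^{-c}\rangle\,\pi[c].$$

For $n=3$, every $P$ is equivalent to $P^\flat$ [5]. For other $n$, this is taken as the semantics.

The *length* of a formula is the size of its syntax tree. Its *coalition depth* is the nesting depth of $\Diamond$ and $\Box$, including nesting through tests.

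**Definition 1 (Schematic formulas).** A *schematic* formula has no variables or quantifiers. Its atomic formulas are $\top$, $\bot$ and proposition symbols, and its atomic games are program symbols. These symbols are interpreted as sets of states and binary relations, respectively.

In $(a)_p$, player $p$ chooses an $a$-successor. Thus $((a)_p)^{-c}$ is $a$ if $p\in c$, and $a^d$ otherwise. Schematic two-player formulas may use arbitrary Boolean connectives. Two schematic formulas are *equivalent* if they agree in all interpretations.

Schematic two-player formulas are those of Parikh's game logic over Kripke structures. The translation $\flat$ maps schematic formulas to schematic formulas.

## 4 The Hard Formulas

Fix $n\ge2$ and $d\ge1$. Let $\mathcal P$ be the set of proper coalitions, and let $K=|\mathcal P|=2^n-2$.

### 4.1 Syntax

The construction is based on a test that occurs in several loops.

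**Example 2.** Suppose a robot must stay in a zone $Q$ until it reaches either a charger $r$ by maneuvers $a$ or a dock $r'$ by maneuvers $b$:

$$\langle(?Q;a)^*\rangle r\ \vee\ \langle(?Q;b)^*\rangle r' .$$

Merging the loops would save one copy of $Q$, but the merged game would forget which maneuver is being used. A game with several players can use the coalition to remember this.

The hard property nests this pattern. Its loops are indexed by a set $I$ of *flags*, consisting of:

- a flag $q$;
- a flag $(j,c)$ for each $1\le j\le d$ and $c\in\mathcal P$;
- a further flag $(j,c)'$ whenever $1\notin c$.

The flags $(j,c)$ and $(j,c)'$ have *level* $j$. Put

$$J_0=\{q\},\qquad J_j=\{(j,c):1\in c\}\cup\{(j,c)':1\notin c\}.$$

Thus $|J_j|=K$ for $j\ge1$. The *children* of the flags are $\mathrm{ch}((j,c))=J_{j-1}$ and $\mathrm{ch}((j,c)')=\{(j,c)\}$.

The flag $q$ also serves as a proposition. Every other flag $i$ has a program $a_i$ and a proposition $r_i$. Define

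$$U_q=q,\qquad U_i=\Big\langle\Big(?\neg\!\!\bigvee_{k\in\mathrm{ch}(i)}\!\!U_k\,;\ a_i\Big)^{*}\Big\rangle r_i,\qquad F_j=\bigvee_{i\in J_j}U_i .$$

The primed flags compensate for the fact that a test of player 1 has the opposite polarity for coalitions without player 1.

### 4.2 Semantics

A single interpretation $\mathfrak M$ suffices for the lower bound. It has *running states* $x\in\mathbb N^I$ and one *sink* $*_W$ for each $W\subseteq\mathcal P$. Write $\mathbf 1_i$ for the unit vector at $i$, and define sets of running states by

$$X_q=\{x:x_q>0\},\qquad X_i=\{x:x_i>0\}\setminus\bigcup_{k\in\mathrm{ch}(i)}X_k .$$

**Definition 3 (Interpretation $\mathfrak M$).**

- The proposition $q$ holds on $X_q$, and $r_i$ holds only at $\mathbf 1_i$.
- The $a_i$-successors of a running state $x$ are all running states outside $X_i$ and, if $x_i>0$, all $m\mathbf 1_i$ with $m\ge\max(1,x_i-1)$.
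- The program $\mathrm{halt}_W$ sends every running state to $*_W$.
- At sinks, all $a_i$ and all $\mathrm{halt}_W$ are the identity.
- The proposition $\mathit{end}$ holds exactly at the sinks, and $o_c$ holds exactly at the $*_W$ with $c\in W$.
- All other symbols denote the empty set.

These relations can be defined by discrete hybrid programs, using the variables $x_i$ and one variable that numbers the sinks. The propositions can be defined by arithmetic formulas. The lower bound therefore applies even if equivalence is required only for hybrid instances of the symbols.

**Lemma 4 (Meaning).** On running states, $U_i$ holds exactly on $X_i$.

The next lemma expresses $F_d$ with a single test of the previous formula at each level.

**Lemma 5 (Realization).** There is a schematic $n$-player formula $P_d$ that agrees with $F_d$ on running states. For fixed $n$, it has length $O(d)$. It has coalition depth $d$, all its coalition modalities are $\Diamond\mathcal P$, and it contains $q$ once. Its translation $P_d^\flat$ contains $q$ exactly $K^d$ times.

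## 5 Important Properties

In this section, $\psi$ is an arbitrary schematic two-player formula, evaluated in $\mathfrak M$. Push all duals down to programs and tests. This does not change the number of occurrences of $q$.

### 5.1 Positions and Blocks

A *position* is an occurrence of a subformula or subgame of $\psi$. Each game position $v$ has a continuation $\mathrm{next}(v)$. The following table defines the continuations and a graph on positions. A position $\neg\varphi$ is inserted for each dual test.

| Position $v$ | Successors | Continuations | Owner |
|---|---|---|---|
| proposition | none | | |
| connective | its arguments | | |
| $\langle\gamma\rangle\varphi$ | $\gamma$ | $\mathrm{next}(\gamma)=\varphi$ | |
| $\gamma;\delta$ | $\gamma$ | $\mathrm{next}(\gamma)=\delta$, $\mathrm{next}(\delta)=\mathrm{next}(v)$ | |
| $\gamma\cup\delta$ / $\gamma\cap\delta$ | $\gamma,\ \delta$ | both $\mathrm{next}(v)$ | Angel / Demon |
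| $\gamma^*$ / $\gamma^\times$ | $\gamma,\ \mathrm{next}(v)$ | $\mathrm{next}(\gamma)=v$ | Angel / Demon |
| $?\varphi$ | $\varphi,\ \mathrm{next}(v)$ | | Demon |
| $(?\varphi)^d$ | $\neg\varphi,\ \mathrm{next}(v)$ | | Angel |
| $a$ / $a^d$ (*modal*) | $\mathrm{next}(v)$ | | Angel / Demon |

A game position $v$ is *true* at a state if Angel can win $v$ from there with the truth set of $\mathrm{next}(v)$ as her goal.

A *block* consists of all positions within one occurrence of a loop or formula. Its *head* is the position of that occurrence. The graph has two structural properties.

**(G1)** Blocks are nested or disjoint. Edges enter a block only at its head. Edges leave a loop only from its head, and they never leave a formula.

**(G2)** Every cycle lies within a loop whose head it visits. It contains no formula position.

Both follow from the table. For (G2), the only edges that go backward in the preorder of the syntax tree lead from inside a loop to its head. The first position of a cycle in that order is therefore the required head.

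In the *evaluation game*, the owners choose successors, and at modal positions they also choose a successor state. A player who cannot move loses. Play stops at formula positions, where Angel wins iff the formula is true. An infinite play is lost by the owner of the outermost loop whose head is visited infinitely often. The following is the standard adequacy of this parity game [8], together with positional determinacy [7].

**(G3)** Angel has a positional strategy that wins wherever the position is true. Demon has one that wins wherever it is false.

Fix these two strategies.

### 5.2 Walks

A position *separates* a pair of running states if it is true at exactly one of them. The *walk* for that pair starts at a separating position and proceeds as follows.

- At an owned nonmodal position, the owner wins at exactly one of the two states. Follow the owner's strategy at that state.
- At a connective, take the first argument that separates the pair.
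- At $\langle\gamma\rangle\varphi$ or $\gamma;\delta$, take the unique successor.

Every position on the walk separates the pair. Since a nonmodal game position is the conjunction or disjunction of its successors, the following also holds.

**(G4)** If a nonmodal game position and one of its successors both separate a pair, they have the same truth values on it.

All sufficiently large coordinates look alike to $\psi$. This permits a finite description of the modal positions.

**Lemma 6 (Steps).** There is $M\ge2$ with the following properties. Identify each $s\subseteq I$ with the state $(M+1)\sum_{i\in s}\mathbf 1_i$. Call a modal position an *$i$-step* if its program is $a_i$ and it separates $\emptyset$ from $\{i\}$.

1. A walk for $s,t\subseteq I$ reaches either an $i$-step with $i$ in exactly one of $s,t$, or an occurrence of $q$ with $q$ in exactly one of them.
2. The value of an $i$-step $v$ at $s$ depends only on whether $i\in s$. At $\{i\}$, the position $\mathrm{next}(v)$ has the same value as $v$. At every running state outside $X_i$, it has the value that $v$ has at $\emptyset$.

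A pair $(s,t)$ is *simple* if $s\ne t$ and each component is $\emptyset$ or a singleton $\{i\}$ with $i\neq q$. By Lemma 6, the continuation of a modal position that separates a simple pair has the same values on that pair. Walks for simple pairs are therefore continued through modal positions. They are infinite and deterministic, so they end in a cycle. Such a walk *settles* in the loop given by (G2).

**Definition 7 (Holding and serving).** An *$i$-walk* is a walk for $(\emptyset,\{i\})$. A loop *holds* $i$ if some $i$-walk stays in it forever. A block *serves* a pair if it contains a path from its head to a modal position on which every position separates the pair.

A loop owner cannot win by repeating forever. This determines who owns the loop in which a walk settles.

**Lemma 8 (Settling).** Let a walk for a simple pair settle in a loop $L$ with head $h$.

1. If all modal positions on its cycle are $i$-steps, then the owner of $L$ wins at $(h,\{i\})$, and the owner's strategy there enters the body.
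2. The loop $L$ holds a flag that occurs in the pair.

One loop may handle several flags. The next lemma shows that it then needs inner loops to tell these flags apart, so nothing is saved.

**Lemma 9 (Splitting).** Suppose a block serves $m\ge2$ simple pairs, and no flag occurs in two of them. Then it contains $m$ pairwise disjoint loops, each holding a flag that occurs in these pairs.

The last lemma shows that a loop for $U_i$ must evaluate its test inside its own body. It cannot leave that work to a shared continuation.

**Lemma 10 (Descent).** Suppose a loop holds $i$. If $\mathrm{ch}(i)=\{q\}$, it contains an occurrence of $q$. Otherwise, it contains $|\mathrm{ch}(i)|$ pairwise disjoint loops, each holding a child of $i$.

## 6 Cost of the Reduction

Splitting and descent together give the lower bound.

**Theorem 11 (Schematic lower bound).** Let $n\ge2$ and $d\ge1$. Every schematic two-player formula equivalent to $P_d$ contains at least $(2^n-2)^d$ occurrences of $q$. This number is attained by $P_d^\flat$.

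*Proof.* Let $\psi$ be equivalent to $P_d$. By Lemma 10 and induction along the child relation, every loop that holds a flag of level $j$ contains at least $K^{j-1}$ occurrences of $q$.

By Lemmas 4 and 5, $\psi$ separates $(\emptyset,\{i\})$ for each of the $K$ flags $i\in J_d$. By Lemma 6, the block $\psi$ serves all these pairs. Lemma 9 gives $K$ disjoint loops that hold flags of level $d$. Hence $q$ occurs at least $K^d$ times. The last claim is part of Lemma 5. ∎

At coalition depth $d$, the translation $\flat$ copies each proposition occurrence at most $(2^n-1)^d$ times. If only proper coalitions occur, it makes at most $(2^n-2)^d$ copies. Together with Theorem 11, this gives the bounds stated in the introduction.

The theorem also limits translations that keep coalition modalities but use fewer players.

**Corollary 12 (Removing one player).** Every schematic $(n-1)$-player formula that is equivalent to $P_d$ and has coalition depth at most $d$ contains $q$ at least $2^d$ times.

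*Proof.* If it has $t$ occurrences, applying $\flat$ gives $t\,(2^{n-1}-1)^d\ge(2^n-2)^d$. ∎

There is also a consequence that does not involve coalitions.

**Corollary 13 (Sharing).** There are PDL formulas with $O(d)$ distinct subformulas for which every equivalent game logic formula has length at least $6^d$, even with arbitrary Boolean connectives.

*Proof.* Take $F_d$ for $n=3$. The proof of Theorem 11 uses only agreement with $F_d$ on running states. ∎

The obstacle is that a schematic formula has nowhere to store the coalition. Fresh variables remove it.

**Theorem 14 (Linear translation).** For fixed $n$, every $n$-player state formula $P$ over hybrid games can be translated into an equivalent dGL formula of length $O(|P|)$. The translation uses $n+2$ fresh variables as bits and one fresh clock.

## 7 Conclusion

For schematic formulas over proper coalitions, the reduction of Butte and Platzer makes exactly as many copies as the worst case requires. With a few fresh variables, the cost drops from exponential to linear.

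Two questions remain open. When the grand coalition is allowed, the optimal base for three players lies between 6 and 7, and its value is not determined here. It is also not settled whether Corollary 12 holds without the bound on coalition depth.

## Appendix: Proofs

### Proof of Lemma 4

Use induction along the child relation. The case $i=q$ is immediate. Otherwise, the test in $U_i$ succeeds exactly outside $\bigcup_{k\in\mathrm{ch}(i)}X_k$.

From $x\in X_i$, Angel moves to a positive multiple of $\mathbf 1_i$ and counts down to $\mathbf 1_i$. All these states pass the test.

At $x\notin X_i$, the proposition $r_i$ is false. Either the test fails, or $x_i=0$ and all successors are again outside $X_i$. So Angel cannot reach $r_i$. ∎

### Proof of Lemma 5

**The goal.** Let $\mathrm{in}_p=\neg\Xi(\top,\dots,\bot,\dots,\top)$, with $\bot$ in place $p$. It holds for a coalition $c$ iff $p\in c$. Put

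$$\pi=\bigvee_{c\in\mathcal P}\Big(o_c^{\mathcal C}\wedge\bigwedge_{p\in c}\mathrm{in}_p\wedge\bigwedge_{p\notin c}\neg\mathrm{in}_p\Big).$$

Fix $c\in\mathcal P$. Call a set of states *correct* if its sinks are exactly the $*_W$ with $c\in W$. The goal $\pi[c]$ is correct. All tests below succeed at sinks, so all games below act there as the identity and map correct goals to correct winning regions.

From now on, games are evaluated for $c$ at running states and with correct goals. Then $\mathrm{halt}_W$ wins iff $c\in W$, whoever controls it. Abbreviate

$$\mathrm{win}_p=\mathrm{halt}_{\{e\in\mathcal P\,:\,p\in e\}},\qquad\mathrm{lose}_p=\mathrm{halt}_{\{e\in\mathcal P\,:\,p\notin e\}}.$$

The game $\mathrm{lose}_p$ is neutral for $\cup_p$: it is false if $p\in c$ and true otherwise.

**Selecting a game by coalition.** For $e\in\mathcal P$, let $W(e,p)$ consist of all proper coalitions other than $e$ that omit player 1, together with $e$ if $p\notin e$. Define

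$$G_e=(?_1\top\cup_1\mathrm{halt}_{W(e,1)});\ \dots;\ (?_1\top\cup_n\mathrm{halt}_{W(e,n)}).$$

There are three cases.

- If $c=e$, each halt is losing for the side that can choose it. So $G_e$ has no effect.
- If $c\ne e$ and $1\in c$, all halts are losing for $c$. Some player outside $c$ can choose one, because $c$ is proper.
- If $c\ne e$ and $1\notin c$, all halts are winning for $c$, and a member can choose one.

Thus $G_e$ acts as $\mathrm{lose}_1$ for $c\ne e$. Given games $(\alpha_e)_{e\in\mathcal P}$, let $\mathrm{sel}_e(\alpha_e)$ be the $\cup_1$-choice among all $G_e;\alpha_e$. For coalition $c$, it acts as $\alpha_c$.

**One level.** Let $P_0=q$. Assume that $P_{j-1}$ agrees with $F_{j-1}$ on running states, and put

$$T_1=\Big(?_1(\mathit{end}\vee\neg P_{j-1});\ \mathrm{sel}_e\big((a_{(j,e)})_1\big)\Big)^{*1};\ \mathrm{sel}_e\big(?_1(\mathit{end}\vee r_{(j,e)})\big);\ \mathrm{win}_1 .$$

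If $1\in c$, its winning region is $U_{(j,c)}$. If $1\notin c$, every operator is dualized, and the region is $\neg U_{(j,c)}$. In both cases, the region is the same for all correct goals.

For $p=2,\dots,n$, put

$$T_p=\big(T_{p-1}\cup_1\mathrm{sel}_e(A_e)\big)^{*p};\ \mathrm{sel}_e(R_e).$$

If $\min e=p$, take $A_e=(a_{(j,e)'})_p$ and $R_e={?_p(\mathit{end}\vee r_{(j,e)'})};\mathrm{win}_p$. Otherwise, take $A_e=\mathrm{lose}_1$ and $R_e=\mathrm{lose}_p$.

If $\min c\ne p$, neutrality shows that $T_p$ has the same region as $T_{p-1}$. If $\min c=p$, then $\cup_1$ is Demon's choice and the loop is Angel's. The region is then the least solution of

$$Z=r_{(j,c)'}\vee\big(\neg U_{(j,c)}\wedge\langle a_{(j,c)'}\rangle Z\big),$$

which is $U_{(j,c)'}$.

Hence $P_j=\Diamond\mathcal P{:}\langle\![T_n]\!\rangle\pi$ agrees with $F_j$ on running states. It contains $P_{j-1}$ once, and the rest of its length depends only on $n$. Its translation contains $P_{j-1}^\flat$ exactly $K$ times. ∎

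### Proof of Lemma 6

First, every walk for running states $x,y$ reaches a modal position or a proposition. Otherwise, it repeats a cycle without modal positions. By (G2) and (G4), this cycle is true throughout at one state, say $x$, and false throughout at $y$. At $x$, it is a play that follows Angel's strategy. At $y$, it is a play that follows Demon's. Both plays visit the same positions and so have the same winner, contradicting (G3).

On running states, a modal position with program $a_i$ depends only on $x_i$, and all other modal positions are constant. For $x_i\ge1$, the set of $a_i$-successors decreases as $x_i$ grows. So there is $M\ge2$ such that, for all $i$, each modal position with program $a_i$ is constant on $x_i\ge M$.

On the states $s\subseteq I$, all propositions other than $q$ are false. This proves part 1 and the first sentence of part 2.

For $m,m'\ge M$, no proposition or modal position separates $m\mathbf 1_i$ from $m'\mathbf 1_i$. By the first paragraph, no position does.

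Now let $v$ be an $i$-step. The successors of $\emptyset$ are the running states outside $X_i$. The successors of $\{i\}$ are these states and the $m\mathbf 1_i$ with $m\ge M$. So the owner of $v$ loses at $\emptyset$ and wins at $\{i\}$. At $\mathrm{next}(v)$, this player therefore loses at every running state outside $X_i$ and wins at some $m\mathbf 1_i$ with $m\ge M$, hence at $\{i\}$. ∎

### Proof of Lemma 8

**Part 1.** The cycle contains a modal position by Lemma 6. So the pair consists of $\{i\}$ and a state $t\notin X_i$, and $t$ is an $a_i$-successor of itself.

The same player wins at $t$ throughout the cycle. That player owns none of its modal positions, as shown in the proof of Lemma 6. Repeating the cycle at the constant state $t$ is therefore a play that follows this player's winning strategy. Since the owner of $L$ loses that play, the owner is the player who wins at $\{i\}$. The walk follows the owner's strategy at $(h,\{i\})$ and stays in $L$, so this strategy enters the body.

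**Part 2.** This is immediate if one component is $\emptyset$. Otherwise, name the components $\{i\}$ and $\{k\}$ so that $h$ has the same value at $\{k\}$ and $\emptyset$.

If the cycle contains a $k$-step, the $k$-walk from that step never visits $h$. By (G1), it stays in $L$.

If not, part 1 applies. The $i$-walk from $h$ then enters the body at every visit to $h$, so it stays in $L$. ∎

### Proof of Lemma 9

Use induction on the size of the block $B$. Call the maximal blocks properly contained in $B$ its *parts*. Let $S_1,\dots,S_m$ be the given pairs. It suffices to assign to each index $l$ a part $B_l$ and a simple pair $R_l$, using only the given flags, such that:

- (a) some walk for a simple pair over the given flags stays in $B_l$ forever;
- (b) $B_l$ serves $R_l$;
- (c) pairs assigned to the same part have no flag in common.

Indeed, a part with one index contains a suitable loop by (a) and Lemma 8. A part with several indices contains that many disjoint loops by (b), (c) and the induction hypothesis. Different parts are disjoint.

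**Case 1: $B$ is a formula.** The walk for $S_l$ from the head of $B$ stays in $B$ and settles within some part $B_l$. It enters that part through its head. Take $R_l=S_l$.

**Case 2: $B$ is a loop with head $h$.** Order each pair $S_l=(s_l,t_l)$ so that $h$ is true at $s_l$ and false at $t_l$. Fix a path witnessing that $B$ serves $S_l$, and end it at its first modal position $u_l$. This is an $i_l$-step for a flag $i_l$ of $S_l$. With indices modulo $m$, define

$$S_l'=\begin{cases}(s_l,\ s_{l+1})&\text{if }s_l=\{i_l\},\\(t_{l+1},\ t_l)&\text{if }t_l=\{i_l\}.\end{cases}$$

Since $m\ge2$, the new component does not contain $i_l$. Thus $S_l'$ is simple, and $u_l$ has the same values on $S_l'$ as on $S_l$.

However, $h$ does not separate $S_l'$. The walk for $S_l'$ from $u_l$ therefore avoids $h$, stays in $B$, and eventually stays in a part $B_l$. This gives (a).

If $u_l\in B_l$, take $R_l=S_l$. The fixed path, from its last entry into $B_l$, gives (b). If $u_l\notin B_l$, take $R_l=S_l'$. The new walk, from its last entry into $B_l$, gives (b).

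In both cases, the head of $B_l$ is true at the first component of $R_l$ and false at the second. To see this, follow the fixed path from $h$, and then the new walk if necessary, up to that last entry. No formula position is visited before this entry, since a formula lies within one part and cannot be left. So (G4) and Lemma 6 preserve the two truth values along the way.

It remains to prove (c). The first component of $R_l$ is $s_l$ or $t_{l+1}$. The sets $s_1,t_1,\dots,s_m,t_m$ are pairwise disjoint, so no flag occurs in two first components. Likewise, the second component is $t_l$ or $s_{l+1}$, so no flag occurs in two second components. Within one part, a singleton cannot be both a first and a second component, because the head of that part would be both true and false at it. ∎

### Proof of Lemma 10

Within the given loop, choose a minimal loop $L$ that holds $i$, and let $h$ be its head. By minimality, every $i$-walk that stays in $L$ settles in $L$.

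Assume that Angel owns $L$. The other case follows by exchanging the players and the truth values. By Lemma 8, $h$ is true at $\{i\}$ and false at $\emptyset$, and Angel's strategy at $(h,\{i\})$ enters the body.

**Step 1: locating the $i$-steps.** The $i$-walk from any $i$-step in $L$ must reach $h$, since otherwise it would settle in a smaller loop. On the way, it visits no formula position, so all its positions are false at $\emptyset$. It also leaves every smaller block that contains its start. By (G1), this gives:

> (∗) A block properly contained in $L$ that contains an $i$-step is a loop whose head is false at $\emptyset$.

**Step 2: making the test fail.** Fix an $i$-step $v$ in $L$. By Step 1, it is true at $\{i\}$ and false at $\emptyset$.

Let $k\in\mathrm{ch}(i)$. The state $\{i,k\}$ lies in $X_k$ and hence outside $X_i$. By Lemma 6, $\mathrm{next}(v)$ is true at $\{i\}$ and false at $\{i,k\}$.

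Start the walk for $(\{i\},\{i,k\})$ at $\mathrm{next}(v)$. It cannot leave $L$, because at $h$ it follows Angel's strategy at $\{i\}$. If $k=q$, it reaches an occurrence of $q$ in $L$, which proves the first claim.

Otherwise, it reaches a $k$-step $u_k$ in $L$. Let $\Omega_k$ consist of this *first phase*, followed by the $k$-walk from $u_k$ as its *second phase*.

Until $\Omega_k$ visits a formula position, its positions are true at $\{i\}$ in the first phase and true at $\emptyset$ in the second. After visiting a formula position, it stays in that formula. So the second phase never visits $h$, and it settles in a loop $L_k\subsetneq L$. This loop holds $k$.

**Step 3: grouping the walks.** Let $B_k$ be the first formula that $\Omega_k$ visits, if there is one. Otherwise, let $B_k=L_k$. In the latter case, the head of $B_k$ is true at $\emptyset$ and false at $\{k\}$, so Demon owns it by Lemma 8. In both cases, $\Omega_k$ eventually stays in $B_k$, and $B_k$ contains no $i$-step by (∗).

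Let $B$ be maximal among the blocks $B_k$, and let $g$ be its head.

*Claim: $B$ serves $(\emptyset,\{k\})$ whenever $B_k\subseteq B$.*

Since $v\notin B$, the walk $\Omega_k$ has a last entry into $B$, which is at $g$. If this entry is in the second phase, the claim follows.

Otherwise, the first phase gives a path in $B$ from $g$ to $u_k$ whose positions all separate $\{i\}$ from $\{i,k\}$. It then suffices to show that no position in $B$ separates either of the pairs

$$(\emptyset,\{i\})\qquad\text{and}\qquad(\{k\},\{i,k\}).$$

A walk for either pair reaches an $i$-step by Lemma 6, so it would have to leave $B$. This is impossible if $B$ is a formula.

If $B$ is a loop, then Demon owns it and $g$ is true at $\emptyset$. Since $B_k\subseteq B$, the walk $\Omega_k$ visits no formula before its last entry into $B$. Hence $g$ is true at $\{i\}$ and false at $\{i,k\}$. Demon's strategy at $(g,\{i,k\})$ enters the body, because $\Omega_k$ does.

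A walk for the first pair therefore cannot visit $g$, and a walk for the second enters the body whenever it visits $g$. Neither leaves $B$. This proves the claim.

**Step 4: counting.** The maximal blocks among the $B_k$ are disjoint. If one of them contains $B_k$ for only one child $k$, it contains the loop $L_k$. If it contains $B_k$ for $m\ge2$ children, the claim and Lemma 9 give $m$ disjoint loops in it that hold children of $i$. The total is $|\mathrm{ch}(i)|$. ∎

### Proof of Theorem 14

Use fresh bits $z_1,\dots,z_n$ for the coalition, a polarity bit $\sigma$, a scratch bit $b$ and a clock $t$. For an arithmetic condition $G$ on $z$ and $\sigma$, define

$$\begin{aligned}
\gamma@G&=(?G;\gamma)\cup(?\neg G;\gamma^d),\\
\gamma\sqcup_G\delta&=(b:=0\cup b:=1)@G;\ \big((?b{=}0;\gamma)\cup(?b{=}1;\delta)\big),\\
\mathrm{rep}(G,\gamma)&=b:=0;\ \big(?(G\vee b{=}0);\gamma;b:=1\big)^*;\ ?(G\vee b{=}1).
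\end{aligned}$$

The second game is Angel's choice if $G$ holds, and Demon's choice otherwise. For the third, suppose that $\gamma$ preserves $z,\sigma$ and maps goals independent of $b,t$ to regions independent of $b,t$. On such goals, $\mathrm{rep}(G,\gamma)$ acts as $\gamma^*$ if $G$ holds. Otherwise, it forces exactly one round and acts as $\gamma$.

The translation $\dagger$ is constructed with two invariants. Here $\sigma\in\{0,1\}$, and $z$ encodes the coalition $c$ where one is needed.

1. For a state or game formula $P$, the formula $P^\dagger$ has the value of $P$ if $\sigma=1$ and the opposite value if $\sigma=0$. It is independent of $b,t$, and also of $z$ for state formulas.
2. The game $\alpha^\dagger$ preserves $z,\sigma$. On goals independent of $b,t$, it acts as $\alpha^{-c}$ if $\sigma=1$ and as $(\alpha^{-c})^d$ if $\sigma=0$.

In the second invariant, Angel controls player $p$ exactly when the condition $A_p\equiv(z_p=\sigma)$ holds.

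**Formulas.** Rewrite $\Xi(P_1,\dots,P_n)$ as $\bigwedge_p\neg(z_p{=}1\wedge\neg P_p)$, drop the operator $^{\mathcal C}$, and express $\forall$ and $\Box$ by duality. Write $x:=*$ for $\{x'=1\};\{x'=-1\}$. For atomic $E$, put

$$\begin{aligned}
E^\dagger&=(\sigma{=}1\wedge E)\vee(\sigma{=}0\wedge\neg E),\\
(\neg P)^\dagger&=\langle\sigma:=1-\sigma\rangle P^\dagger,\\
(P\wedge Q)^\dagger&=\langle ?P^\dagger\sqcup_{\sigma=0}\,?Q^\dagger\rangle\top,\\
(\exists x\,P)^\dagger&=\langle(x:=*)@(\sigma{=}1)\rangle P^\dagger,\\
(\Diamond C{:}\pi)^\dagger&=\big\langle\big(\textstyle\bigcup_{c\in C}z:=c\big)@(\sigma{=}1)\big\rangle\pi^\dagger,\\
(\langle\![\alpha]\!\rangle\pi)^\dagger&=\langle\alpha^\dagger\rangle\pi^\dagger .
\end{aligned}$$

An empty choice means $?\bot$. Each clause preserves the first invariant, by De Morgan's laws and the semantics of the dual.

**Games.** Define the challenge

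$$H_p(Q)=\ ?\big(\langle\sigma:=1-(z_p-\sigma)^2\rangle Q^\dagger\big);\ (?\bot)^d .$$

It ends the game. Angel wins it exactly when $Q$ and $A_p$ have the same truth value, so the side of player $p$ wins iff $Q$ holds.

Assignments are unchanged, and $\dagger$ commutes with composition. The other clauses are

$$\begin{aligned}
(\alpha\cup_p\beta)^\dagger&=\alpha^\dagger\sqcup_{A_p}\beta^\dagger,\\
(?_pQ)^\dagger&=\ ?\top\sqcup_{\neg A_p}H_p(Q),\\
(\alpha^{*p})^\dagger&=\mathrm{rep}\big(A_p,\ \mathrm{rep}(\neg A_p,(\alpha^\dagger)^d)^d\big),\\
(\{x'=f(x)\,\&\,Q\}_p)^\dagger&=t:=0;\ \{x'=f(x),t'=1\}@A_p;\\
&\qquad\Big(?\top\sqcup_{\neg A_p}\big(\{x'=-f(x),t'=-1\,\&\,t\ge0\}@\neg A_p;\ H_p(Q)\big)\Big).
\end{aligned}$$

The choice belongs to the side of $p$. In the test, the opposing side may challenge, and it wins the challenge exactly when $Q$ fails. The repetition acts as $(\alpha^\dagger)^*$ if $A_p$ holds and as $(\alpha^\dagger)^\times$ otherwise.

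Solutions of polynomial differential equations are unique, so the backward flow reaches exactly the states of the forward evolution. The opposing side therefore has a winning challenge exactly when that evolution violated $Q$. This proves both invariants by simultaneous induction.

The required formula is $\langle\sigma:=1\rangle P^\dagger$. Each clause uses each recursively translated expression once. Only atomic formulas, differential equations, coalition lists and expressions of bounded length are copied, each a bounded number of times. For fixed $n$, the length is $O(|P|)$. ∎
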